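# Minimality and identifiability of SARX systems with hidden switching and unknown order

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider noise-free switched ARX (SARX) systems which start at rest and whose switching is arbitrary and unmeasured. We ask which SARX models, of any order, fit all trajectories of a given system with the fewest submodels. For one output, the system itself is the only such model, unless all its submodels share one transfer function. No coprimeness is needed. For several outputs, submodels can be traded for order. We prove that the fewest submodels are always attained at an order at most exponential in the size of the system, and that an exponential order can be necessary. For rational coefficients, deciding whether the number of submodels is minimal is coNEXP-complete. Deciding identifiability is in coNEXP and is PSPACE-hard.

**Keywords:** switched ARX systems, minimality, identifiability, hidden switching, computational complexity

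## 1 Introduction

In hybrid system identification one usually records inputs and outputs, but not the active mode. The number of submodels and their orders are often unknown too. Since adding a submodel never spoils a fit, a common principle is to look for a model with the fewest submodels. This raises two structural questions. Can fewer submodels, possibly of much higher order, fit everything that the true system produces? If not, is the true system the only solution?

**Contribution of the paper.** We treat both questions for noise-free SARX systems with zero initial conditions and arbitrary switching. The order of the competing models is unrestricted.

1. A single-output system is identifiable if and only if two of its submodels have different transfer functions (Theorem 1).
2. Take any system with $D$ submodels of order at most $n$ and regressors of dimension $d$. The fewest submodels are attained at order at most $n+(D-1)\binom{d+D}{D}$ (Theorem 2). For rational coefficients, this gives an algorithm which describes all optimal models.
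3. There are first-order systems with $O(k)$ inputs, outputs and submodels for which one submodel can be saved, but only at order $2^k$ or more (Theorem 3).
4. For rational coefficients, minimality of the number of submodels is coNEXP-complete, and it is NP-hard already for two outputs. Identifiability is in coNEXP and is PSPACE-hard (Theorem 4).

**Motivation.** Many identification methods minimize the number of submodels or assume that it is known [2, 5–8]. Our results describe what can be recovered from ideal data when the order is not known. For a single ARX equation, overestimating the order introduces common factors and destroys uniqueness. With one output, switching between different transfer functions removes this ambiguity. With several outputs, a long regressor may instead make the true system cease to be optimal.

**Related work.** The closest work is that of Petreczky, Bako, Lecoeuche and Motchon [1]. They treat the switching as a measured input and fix the orders. They prove that injective, strongly minimal SISO parametrizations are identifiable, and they observe that a SARX system can be identifiable although none of its submodels is. Theorem 1 implies their identifiability theorem and gives a necessary and sufficient condition, with the switching hidden and the orders free.

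The algebraic approach [2–4] handles hidden switching and unknown orders for SISO systems with distinct, coprime submodels. Bako and Vidal [5] give an algebraic method for MIMO systems. Bako [6] and Mu et al. [8] give conditions on the data which ensure uniqueness for a fixed regressor. Paoletti et al. [11] study the orders and numbers of modes of input-output representations of piecewise affine systems. Fitting a few linear models to a given finite data set is NP-hard [9, 10], and our coNEXP lower bound embeds an exponentially large problem of that kind in a small SARX system. We know of no earlier bound on the order needed to attain the fewest submodels.

The stabilization argument in Lemma 4 is the one used for polynomial invariants of affine programs [12]. The hardness proofs use standard encodings by intersections of automata [13] and by succinct instances [14, 15].

**Outline.** Section 2 defines the problem. Section 3 states the main results, and Section 4 concludes. The longer proofs are in the appendices.

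**Notations.** The set of finite words over $Q$ is $Q^*$. The length of a word $w$ is $|w|$, and $q^k$ is the letter $q$ repeated $k$ times. The indeterminate $z$ stands for the unit delay. The degree of a polynomial matrix is the largest degree of its entries. NEXP is nondeterministic time $2^{\mathrm{poly}}$, and coNEXP is the class of complementary problems.

## 2 Definitions and problem formulation

Fix $p,m\ge1$. We collect the output $y_t\in\mathbb R^p$ and the input $u_t\in\mathbb R^m$ in a column $s_t=(y_t,u_t)$, with $s_t=0$ for $t<0$. Since orders will vary, the regressor is the whole past, $\phi_t=(s_{t-1},s_{t-2},\dots)$.

**Definition 1 (SARX systems).** A *submodel* is a polynomial matrix $g=\sum_{j\ge1}g^{(j)}z^j$ with $g^{(j)}\in\mathbb R^{p\times(p+m)}$. It acts by $g\phi_t=\sum_j g^{(j)}s_{t-j}$, and its *order* is its degree. A *SARX system* is a finite non-empty set $\mathbf S=\{h_q\}_{q\in Q}$ of distinct submodels. Its order is the largest order of its members. A finite or infinite sequence $s_0,s_1,\dots$ is a *trajectory* of $\mathbf S$ if for each $t$ there is $q_t\in Q$ with
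$$y_t=h_{q_t}\phi_t .$$

Throughout, $Q=\{1,\dots,D\}$, the order of $\mathbf S$ is at most $n$, where $n\ge1$, and $d=(p+m)n$. We write
$$H_q=[\,I_p\ \ 0\,]-h_q=[\,a_q\ \ {-b_q}\,].$$
The transfer matrix of mode $q$ is $a_q^{-1}b_q$.

**Definition 2 (Mode-minimality and identifiability).** A SARX system $\mathbf G$, of any order, is a *model* of $\mathbf S$ if every trajectory of $\mathbf S$ is a trajectory of $\mathbf G$. Let $D^*$ be the least number of submodels in a model of $\mathbf S$. A model with $D^*$ submodels is called *sparsest*. We call $\mathbf S$ *mode-minimal* if $D^*=D$, and *identifiable* if $\mathbf S$ is its only sparsest model.

For $w=q_0\cdots q_{t-1}\in Q^*$, let $R_w$ be the set of regressors $\phi_t$ produced by the switching word $w$ and arbitrary inputs. It is a vector space. Applying zero input during $w$ shows that
$$R_v\subseteq R_{wv}\qquad(v,w\in Q^*).\tag{1}$$
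We say that a submodel $g$ *matches* the pair $(w,q)$ if $g-h_q$ vanishes on $R_w$.

**Lemma 1.** $\mathbf G$ is a model of $\mathbf S$ if and only if every pair $(w,q)$ is matched by a member of $\mathbf G$.

*Proof.* By definition, $\mathbf G$ is a model if and only if $R_w\subseteq\bigcup_{g\in\mathbf G}\ker(g-h_q)$ for all $w$ and $q$. A real vector space is not a finite union of proper subspaces. ∎

Definition 2 refers to all trajectories, but one typical trajectory carries the same information.

**Proposition 1.** Consider an infinite trajectory of $\mathbf S$ whose switching sequence contains every finite word. Assume that the entries of its inputs are algebraically independent over the field $\mathbb K$ generated by the coefficients of $\mathbf S$. Then every SARX system $\mathbf G$ which has this trajectory is a model of $\mathbf S$.

*Proof.* The transcendence degree of the coefficients of $\mathbf G$ over $\mathbb K(u_0,\dots,u_t)$ is finite and non-increasing, so it is constant from some $t_0$ on. The entries of $u_{t_0+1},u_{t_0+2},\dots$ are therefore algebraically independent over $\mathbb K'=\mathbb K(\mathbf G,u_0,\dots,u_{t_0})$.

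Take an occurrence of $wq$ which starts after $t_0$, with $q$ at time $t$. Some $g\in\mathbf G$ satisfies $(g-h_q)\phi_t=0$. This is an affine relation over $\mathbb K'$ among the inputs after $t_0$. Hence the coefficients of the inputs applied during $w$ vanish, which says that $g$ matches $(w,q)$. ∎

The hypotheses hold almost surely for i.i.d. inputs with a density and i.i.d. switching which gives each mode positive probability.

**Definition 3 (Relations).** A *relation* of $\mathbf S$ is a submodel which vanishes on every $R_w$. Two submodels are *congruent* if their difference is a relation. We call $\mathbf S$ *fully switched* if the space
$$W=\operatorname{span}\{(h_q-h_r)\phi:\ q,r\in Q,\ w\in Q^*,\ \phi\in R_w\}$$
equals $\mathbb R^p$.

The space $W$ is obtained by linear algebra from the span-reachable subspace of the state-space system associated with $\mathbf S$ in [1].

**Lemma 2.**

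(a) With measured switching, a family $\{g_q\}_{q\in Q}$ has the same input-output map as $\mathbf S$ if and only if $g_q$ is congruent to $h_q$ for all $q$.

(b) $\mathbf S$ has no non-zero relation if and only if it is fully switched.

*Proof.* Part (a) follows by induction on time.

For (b), let $\lambda\ne0$ be a relation. Every trajectory can be prolonged, so we may divide $\lambda$ by a power of $z$ and assume $\lambda^{(1)}=[\,C\ \ E\,]\neq0$. The identity $\lambda\phi_{t+1}=0$ shows that $Ch_q\phi_t+Eu_t$ depends neither on $q$ nor on $u_t$. Thus $E=0$, $C\ne0$ and $CW=0$. Conversely, if $CW=0$ for a non-zero $p\times p$ matrix $C$, then $zCH_1$ is a non-zero relation. ∎

If $\lambda\neq0$ is a relation, then adding $z^j\lambda$ to $h_1$ gives another model for large $j$. Hence every identifiable system is fully switched.

## 3 Main results

### 3.1 Identifiability of single-output systems

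**Theorem 1.** Let $p=1$ and let $m$ be arbitrary. If two submodels of $\mathbf S$ have different transfer functions, then $\mathbf S$ is identifiable, and in particular mode-minimal. Otherwise $D^*=1$ and $\mathbf S$ is not identifiable.

*Proof.* See Appendix A. ∎

**Remark 1.** In [1], a SISO system of type $(n_y,n_u)$, with $0<n_u\le n_y$, is strongly minimal if its regressor realization, of dimension $n_y+n_u$, is minimal. If all transfer functions coincide, the input-output map has a realization of dimension $n_y$. So strongly minimal systems satisfy the hypothesis of Theorem 1, and Lemma 2 then gives [1, Theorem 2].

### 3.2 Order bounds for multi-output systems

With two outputs, neither strong minimality nor being fully switched ensures identifiability.

**Example 1.** Let $p=2$ and $m=1$, and consider the three submodels
$$y_t=(u_{t-1},\,0),\qquad y_t=(0,\ y^1_{t-1}+\theta_1y^2_{t-1}),\qquad y_t=(0,\ -y^1_{t-1}+\theta_2y^2_{t-1}),$$
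where $\theta_1\neq\pm\theta_2$. The reachable vectors $(y_{t-1},u_{t-1})$ span $\mathbb R^3$, and the stacked coefficient matrices have rank three. So the system is strongly minimal. It is also fully switched. However, $y^1_ty^2_t=0$ on every trajectory, and so exchanging $\theta_1$ and $\theta_2$ gives a different system with the same trajectories.

The next theorem is our main result. It makes no assumption on the submodels.

**Theorem 2 (Order bound).** Put
$$\beta=\binom{d+D}{D},\qquad N^*=n+(D-1)\beta .$$

(a) Every member of every sparsest model of $\mathbf S$ is congruent to a submodel of order at most $N^*$. In particular, some sparsest model has order at most $N^*$, and all of them do if $\mathbf S$ is fully switched.

(b) A set of at most $D$ submodels of order at most $N^*$ is a model of $\mathbf S$ as soon as it matches all pairs $(w,q)$ with $|w|=D\beta$.

*Proof.* See Appendix B. ∎

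**Procedure 1 (Sparsest models).**

1. For $r=1,2,\dots,D$, enumerate the maps $\chi:Q^{D\beta}\times Q\to\{1,\dots,r\}$.
2. For each $\chi$, solve the linear equations which state that $g_{\chi(w,q)}$ matches $(w,q)$ for all $(w,q)$. The unknowns are submodels $g_1,\dots,g_r$ of order at most $N^*$.
3. Stop at the first $r$ for which one of these systems is solvable, and return all the solution sets for this $r$.

By Theorem 2, the procedure stops at $r=D^*$. It returns finitely many affine spaces, which contain all sparsest models up to congruence. The system $\mathbf S$ is identifiable if and only if it is fully switched, $D^*=D$, and every solution is a permutation of $(h_1,\dots,h_D)$.

For fixed $D$, the bound $N^*$ is polynomial in $d$. In general it is $2^{O(d+D)}$, and this is sharp up to the constant in the exponent.

**Theorem 3 (Exponential order is necessary).** For every $k\ge1$ there is a first-order SARX system with integer coefficients, $4k+6$ inputs, $4k+7$ outputs and $D=6k+20$ submodels, with the following properties. It has a model with fewer than $D$ submodels, and every such model has order at least $2^k$.

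*Proof.* See Appendix C. ∎

### 3.3 Complexity of minimality and identifiability

**Theorem 4.** Let SARX systems be given by explicit lists of their rational coefficients.

(a) Deciding mode-minimality is coNEXP-complete. It is coNEXP-hard already for first-order systems, when the numbers of inputs and outputs are not bounded.

(b) Deciding mode-minimality is NP-hard for $p=2$ and $m=1$.

(c) Deciding identifiability is in coNEXP. It is PSPACE-hard already for first-order systems with two inputs and an unbounded number of outputs.

*Proof.* See Appendix D. ∎

By the time hierarchy theorem, part (a) rules out a polynomial-time algorithm unconditionally. For $p=1$, in contrast, both questions reduce to a comparison of transfer functions.

### 3.4 On the genericity of identifiability

**Proposition 2.** Write $a_q^{-1}b_q=\sum_{i\ge1}M_{q,i}z^i$. Suppose that for some $j$ the matrices $M_{q,j}$, $q\in Q$, are pairwise distinct, while $M_{q,i}$ does not depend on $q$ for $i<j$. Then $\mathbf S$ is mode-minimal, and it is identifiable if and only if it is fully switched.

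*Proof.* By induction on time, $y_0,\dots,y_{j-1}$ do not depend on the switching. Hence $R_v$ is the same space $R$ for all words $v$ of length $j$. On this space,
$$(h_q-h_r)\phi_j=(M_{q,j}-M_{r,j})u_0,$$
so the restrictions of the $h_q$ to $R$ are distinct. A model with at most $D$ members therefore has, for each $q$, exactly one member $g_q$ equal to $h_q$ on $R$, and no other members. By (1), only $g_q$ can match $(w,q)$ when $|w|\ge j$. Thus $g_q$ is congruent to $h_q$, and Lemma 2 applies. ∎

In particular, a system with two submodels is identifiable if and only if it is fully switched, since equal transfer matrices give $W=0$. So the behaviour in Example 1 requires at least two outputs and three submodels.

Moreover, for any $D\ge2$ and any $p,m,n$, identifiability holds outside a proper algebraic subset of the coefficient space. Indeed, the $M_{q,1}$ are generically distinct, and $W=\mathbb R^p$ is a Zariski-open condition. The latter holds when one submodel is zero and another is $y_t=Ay_{t-1}+Bu_{t-1}$ with $(A,B)$ controllable.

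## 4 Concluding remarks

For noise-free data from rest under arbitrary switching, minimizing the number of submodels recovers every single-output SARX system that is not time-invariant. With several outputs this remains true generically. In the remaining cases the sparsest models can still be computed, but they may need an exponential order, and minimality is coNEXP-complete.

We have not determined the exact complexity of identifiability between PSPACE and coNEXP. We also do not know whether exponential orders occur with a fixed number of outputs. Noise and constrained switching are not covered.

## Appendix A. Proof of Theorem 1

We begin with a division along a switching word. It is valid for every $p$ and is used again in Appendix B. Put $U=[\,0\ \ I_m\,]$.

**Lemma 3.** Let $v=v_k\cdots v_1\in Q^*$ and let $\lambda$ be a submodel. There are constant matrices $C_j,E_j$ and a submodel $\lambda_v$ of order at most $\max(\deg\lambda-k,\,n)$ such that
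$$\lambda=\sum_{j=1}^k z^j\,(C_jH_{v_j}+E_jU)+z^k\lambda_v .\tag{2}$$
For every word $w$, the submodel $\lambda$ vanishes on $R_{wv}$ if and only if all $E_j$ are zero and $\lambda_v$ vanishes on $R_w$.

*Proof.* The constant term of $C_jH_{v_j}+E_jU$ is $[\,C_j\ \ E_j\,]$. So we can cancel the coefficients of $z,\dots,z^k$ in $\lambda$ one after another. The subtracted terms have degree at most $k+n$, which gives (2) and the bound on the order.

Along $wv$, with $t=|wv|$, we have $(z^jH_{v_j})\phi_t=y_{t-j}-h_{v_j}\phi_{t-j}=0$. Therefore
$$\lambda\phi_t=\sum_{j=1}^kE_ju_{t-j}+\lambda_v\phi_{t-k}.$$
The inputs $u_{t-1},\dots,u_{t-k}$ and the regressor $\phi_{t-k}\in R_w$ can be chosen independently. ∎

*Proof of Theorem 1.* Suppose first that all transfer functions coincide. The response $y=a_1^{-1}b_1u$ satisfies the equations of all modes, so it is the output under every switching sequence. For every $j\ge1$, the single equation with polynomial $(1+z^j)H_1$ is then a model. Hence $D^*=1$ and $\mathbf S$ is not identifiable.

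Now suppose that the transfer functions do not all coincide. Take $n$ to be the exact order of $\mathbf S$, and number the modes so that $\deg H_1=n$. For a polynomial row $\lambda$, define
$$\pi_q(\lambda)=\lambda\begin{bmatrix}b_q\\ a_qI_m\end{bmatrix}.$$
Then $\pi_1(H_q)=a_qb_1-a_1b_q$, which vanishes exactly when modes $1$ and $q$ have the same transfer function. Number the modes so that $\pi_1(H_2)$ is non-zero and has the largest degree among the $\pi_1(H_q)$.

Let $\mathbf G$ be a model of order at most $N$, where $N\ge n$. Put $L=N+n$, and let $w_0=2^L1^L$ be the word with $L$ steps in mode 2 followed by $L$ steps in mode 1.

**Step 1.** *A submodel $\lambda$ of order at most $N$ which vanishes on $R_{w_0}$ is a polynomial multiple of $zH_1$.*

Suppose that a submodel $\kappa$ of order at most $N$ vanishes on $R_{q^L}$. Impulse inputs show that the power series $\pi_q(\kappa)/a_q$ is divisible by $z^{L+1}$. Since $\deg\pi_q(\kappa)\le L$, we get $\pi_q(\kappa)=0$.

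By (1), this gives $\pi_1(\lambda)=0$. Lemma 3 with $v=1^L$ gives $\lambda=zcH_1+z^L\lambda'$, where $c$ is a polynomial and $\lambda'$ is a submodel of order at most $n$ which vanishes on $R_{2^L}$. It follows that $\pi_1(\lambda')=\pi_2(\lambda')=0$. With $\lambda'=[\,\lambda^y\ \ \lambda^u\,]$, this reads
$$\lambda^y\,b_1/a_1+\lambda^u=0=\lambda^y\,b_2/a_2+\lambda^u .$$
The two transfer functions differ, so $\lambda'=0$.

**Step 2.** *$\mathbf G$ has at least $D$ members.*

Let $g_q\in\mathbf G$ match $(w_0,q)$. By Step 1,
$$g_q=h_q+c_qH_1,\qquad c_q\in\mathbb R[z],\quad c_q(0)=0 .$$
A non-zero multiple of $zH_1$ has degree greater than $n$, so it cannot equal $h_q-h_r$. Hence the $g_q$ are distinct.

**Step 3.** *If $\mathbf G$ has exactly $D$ members, then all $c_q$ vanish.*

In this case $\mathbf G=\{g_q\}_{q\in Q}$. Fix $q$ and $j\ge1$, and let $g_r$ match $(w_0\,2\,1^{j-1},\,q)$. Apply Lemma 3 to $g_r-h_q$ with $v=2\,1^{j-1}$, and then Step 1 to the remainder. This gives
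$$g_r-h_q=\gamma H_1+\delta z^jH_2 ,$$
where $\delta\in\mathbb R$ and the polynomial $\gamma$ has no terms in $z^0$ or $z^j$. Hence
$$H_q-H_r=h_r-h_q=(\gamma-c_r)H_1+\delta z^jH_2 .\tag{3}$$
Applying $\pi_1$ yields $\pi_1(H_q)-\pi_1(H_r)=\delta z^j\pi_1(H_2)$. By the choice of mode 2, a comparison of degrees gives $\delta=0$. A comparison of degrees in (3) then gives $\gamma=c_r$ and $r=q$. So $c_q$ has no term in $z^j$. Since $q$ and $j$ were arbitrary, $\mathbf G=\mathbf S$. ∎

## Appendix B. Proof of Theorem 2

Call a set of submodels a *$k$-model* if it matches all pairs $(w,q)$ with $|w|\le k$. By (1), it suffices to check $|w|=k$. A model is an $\infty$-model. Let $c(k)$ be the least size of a $k$-model. Then $c$ is non-decreasing and $1\le c(k)\le D^*\le D$.

**Lemma 4.** Let $\Lambda$ be a set of at most $D$ submodels of order at most $n$. Suppose that for each $w$ with $|w|\le\beta$ some member of $\Lambda$ vanishes on $R_w$. Then the same holds for every word $w$.

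*Proof.* The vector $x_t=(s_{t-1},\dots,s_{t-n})\in\mathbb R^d$ obeys a recursion $x_{t+1}=A_{q_t}x_t+Bu_t$. Let $P_k$ be the space of polynomials on $\mathbb R^d$ of degree at most $D$ which vanish at all possible values of $x_k$. These spaces decrease by (1), and
$$P_{k+1}=\{f:\ \deg f\le D,\ \ f(A_q\,\cdot+Bu)\in P_k\ \text{ for all }q,u\}.$$
So the sequence is constant from its first repetition on. The ambient space has dimension $\beta$, and hence $P_k=P_\beta$ for all $k\ge\beta$.

Choose one row from each member of $\Lambda$ and multiply these linear forms. By assumption the product lies in $P_\beta$, so it vanishes on all regressors. This holds for every choice of rows. Therefore every regressor is annihilated by some member of $\Lambda$, and we conclude as in Lemma 1. ∎

The next lemma shows that a longer regressor increases the required horizon only additively.

**Lemma 5.** A $(k+\beta)$-model $\mathbf G$ with at most $D$ members, all of order at most $k+n$, is a model.

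*Proof.* Fix $q$ and a word $v$ of length $k$. Apply Lemma 3 to each $\lambda=g-h_q$ with $g\in\mathbf G$. Let $\Lambda$ consist of the remainders $\lambda_v$ of those $\lambda$ whose $E_j$ all vanish. These remainders have order at most $n$. The pair $(wv,q)$ is matched exactly when a member of $\Lambda$ vanishes on $R_w$. This holds for $|w|\le\beta$, and so for all $w$ by Lemma 4. ∎

**Lemma 6.** Let $k$ be finite, let $k\le k'\le\infty$, and let $\mathbf G$ be a $k'$-model with exactly $c(k)$ members. Then for every $g\in\mathbf G$ there is a submodel $\tilde g$ of order at most $k+n$ which agrees with $g$ on all $R_w$ with $|w|\le k'$.

*Proof.* The set $\mathbf G\setminus\{g\}$ is too small to be a $k$-model. So there is a pair $(v,q)$ with $|v|=k$ which none of its members matches. By (1), none of them matches any pair $(wv,q)$. Consequently, $g$ matches $(wv,q)$ for *every* $w$ with $|w|\le k'-k$.

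Apply Lemma 3 to $\lambda=g-h_q$. All $E_j$ vanish, and $\lambda_v$ vanishes on every $R_w$ with $|w|\le k'-k$. Define
$$\tilde g=g-z^k\lambda_v=h_q+\sum_{j=1}^kz^jC_jH_{v_j}.$$
The second expression has order at most $k+n$. On any trajectory of $\mathbf S$ and for any $t\le k'$, we have $(g-\tilde g)\phi_t=\lambda_v\phi_{t-k}=0$. ∎

*Proof of Theorem 2.* Suppose that $c(k)=c(k+\beta)$. Apply Lemma 6 to a smallest $(k+\beta)$-model. We obtain a $(k+\beta)$-model of order at most $k+n$ with at most $c(k)$ members. By Lemma 5 it is a model, so $c(k)=D^*$.

The $D+1$ numbers $c(0)\le c(\beta)\le\dots\le c(D\beta)$ lie in $\{1,\dots,D\}$, so two consecutive ones are equal. It follows that $c\big((D-1)\beta\big)=D^*$.

Part (a) is now Lemma 6 with $k=(D-1)\beta$ and $k'=\infty$, together with Lemma 2(b). Part (b) is Lemma 5 with the same $k$. ∎

## Appendix C. Proof of Theorem 3

We first show how to encode a large fitting problem in a small first-order system. Automata are deterministic, may have undefined transitions, and have at least one accepting state.

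A *fitting instance* consists of a finite alphabet $\Gamma$, a weight function $\omega:\Gamma\to\mathbb Z$, a finite non-empty set $F\subset\mathbb Z$, and a non-empty list of automata over $\Gamma$ for each $f\in F$. Let $L_f$ be the set of words accepted by all automata in the list of $f$. We require that all words of $\bigcup_fL_f$ have the same length $\ell\ge1$. For such a word $v=v_1\cdots v_\ell$, put
$$\omega(v)=(\omega(v_1),\dots,\omega(v_\ell)).$$
A set of affine functions on $\mathbb R^\ell$ *fits* the instance if, for all $f\in F$ and $v\in L_f$, one of them takes the value $f$ at $\omega(v)$.

**Lemma 7.** From a fitting instance one can construct in polynomial time a first-order SARX system $\mathbf S$, with $D$ submodels, which has the following properties.

(i) If $s$ affine functions fit, then $\mathbf S$ has a model with at most $D-|F|+s$ members.

(ii) Let $\mathbf G$ be a model of order at most $N$, where $N\ge1$, with $|\mathbf G|\le D$. Then there is a fitting set of at most $|\mathbf G|-D+|F|$ affine functions, each depending only on the last $N$ coordinates.

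*Proof.* **Construction.** Let $X$ be the disjoint union of the state sets of all the automata. The output is $y=(\alpha,\eta,\xi,\rho)$, where $\alpha,\eta,\rho$ are scalars and $\xi\in\mathbb R^X$. The input has dimension $m=|X|+2\ge3$. Let $\iota\in\mathbb R^X$ be the indicator vector of the initial states. For $a\in\Gamma$, let $T_a$ send the basis vector of a state to that of its $a$-successor, or to zero if there is none. There are four kinds of submodels.

- The *start* submodel is $y_t=(u^1_{t-1},\ 0,\ u^2_{t-1}\iota,\ u^3_{t-1})$.
- For $a\in\Gamma$, the *letter* submodel is $y_t=(\alpha_{t-1},\ \omega(a)\alpha_{t-1},\ T_a\xi_{t-1},\ \rho_{t-1})$. Identical letter submodels are counted once.
- For $f\in F$, the *test* submodels are $y_t=(0,\ f\alpha_{t-1}+\tau,\ 0,\ 0)$. Here $\tau$ is $0$, or $\rho_{t-1}$, or the sum of the entries of $\xi_{t-1}$ over the accepting states of one automaton in the list of $f$. We write $h_f$ for the choice $\tau=0$ and $h_f'$ for the choice $\tau=\rho_{t-1}$.
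- Let $D_0$ be the number of submodels defined so far. For $c=1,\dots,D_0+2$, the *loading* submodel is $(\alpha_t,\eta_t,\xi_t)=c\,u_{t-1}$, $\rho_t=0$.

Thus $D=2D_0+2$.

**Proof of (i).** To an affine function $A(x)=\gamma_0+\sum_i\gamma_ix_i$ we associate the submodel $g_A$ whose only non-zero output is
$$\eta_t=\gamma_0\alpha_{t-1}+\sum_{i=1}^{\ell}\gamma_i\,\eta_{t-\ell-1+i}.$$
Remove the submodels $h_f$, $f\in F$, and add $g_A$ for each $A$ in the fitting set.

Fix a regressor $\phi_t$ of $\mathbf S$ and $f\in F$. If one of the other choices of $\tau$ for $f$ vanishes at $\phi_t$, then a retained submodel gives the value $h_f\phi_t$. Otherwise $\rho_{t-1}\neq0$, so the switching word ends with the start submodel followed by a word $v\in\Gamma^*$. Moreover, every automaton in the list of $f$ accepts $v$, so $v\in L_f$. Choose $A$ with $A(\omega(v))=f$. Since $\alpha$ is constant along $v$, we get $g_A\phi_t=h_f\phi_t$.

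**Proof of (ii).** Call two submodels *similar* if they differ only in the coefficients of past samples of $\rho$. The only similar pairs in $\mathbf S$ are $\{h_f,h'_f\}$. So $\mathbf S$ has $D-|F|$ similarity classes.

We first show that every $h\in\mathbf S$ is similar to a member of $\mathbf G$. Matching the pairs with $|w|=1$ shows that the coefficient of $u_{t-1}$ in each loading submodel also occurs in $\mathbf G$. These $D_0+2$ coefficients are distinct. Therefore at most $D-(D_0+1)=D_0+1$ members of $\mathbf G$ have the same coefficient of $u_{t-1}$ as $h$.

For $g\in\mathbf G$, let $Y_j$ and $V_j$ be the coefficients of $(\alpha,\eta,\xi)_{t-j}$ and of $u_{t-j}$ in $g-h$. Consider a word of $N+1$ loading submodels, with constant $c_j$ at time $t-j$. Along it,
$$(g-h)\phi_t=V_1u_{t-1}+\sum_{j=1}^N(c_jY_j+V_{j+1})\,u_{t-j-1}.\tag{4}$$
Suppose that no $g$ is similar to $h$. If $V_1\ne0$, then (4) is not identically zero. For each of the at most $D_0+1$ other members, choose $j$ with $(Y_j,V_{j+1})\ne0$. At most one value of $c_j$ makes $c_jY_j+V_{j+1}$ vanish. Since $D_0+2$ values are available, we can choose the $c_j$ so that (4) is not identically zero for any $g$. This contradicts Lemma 1.

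Choose one member of $\mathbf G$ in each similarity class of $\mathbf S$, and call these members *principal*. Call the other $|\mathbf G|-D+|F|$ members *spare*.

Let $v\in L_f$. Let $w$ consist of an arbitrary mode at time 0, then the start submodel, then $v$. On $R_w$ the submodels $h_f$ and $h'_f$ differ, because $\rho_{t-1}=u_0^3$. So they are matched by two different members $g,g'\in\mathbf G$.

Let $R^0\subseteq R_w$ be the subspace where $u_0^3=0$. All samples of $\rho$ vanish on $R^0$, so both $g$ and $g'$ agree with $h_f$ there. On the other hand, every submodel of $\mathbf S$ other than $h_f$ and $h_f'$ differs from $h_f$ on $R^0$:

- the start and loading submodels depend on the last input;
- the letter submodels return $\alpha_t=u_0^1$;
- a test submodel for $f'\ne f$ has a different coefficient of $u_0^1$;
- the remaining test submodels for $f$ have $\tau=u_0^2$, because $v\in L_f$.

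Hence at most one of $g,g'$ is principal, and some spare member agrees with $h_f$ on $R^0$.

Finally, take $u_0=(1,0,\dots,0)$ and all later inputs zero. The resulting regressor lies in $R^0$. It has $\xi=0$ and $\rho=0$ throughout, $\alpha=1$ from time 1 on, and its last $\ell$ samples of $\eta$ form $\omega(v)$. So it is a fixed affine function of $\omega(v)$. The $\eta$-row of each spare member thus defines an affine function of $\omega(v)$ which involves only the last $N$ coordinates. We have shown that one of these functions takes the value $f$ at $\omega(v)$. ∎

We also need the usual binary counter. For $b=1,\dots,k$, let $\mathcal C_b$ be the automaton with states $0$ (initial) and $1$ (accepting) in which a letter $i\in\{1,\dots,k\}$ acts as follows. If $i<b$, it fixes both states. If $i=b$, its only transition is $0\to1$. If $i>b$, its only transition is $1\to0$. Letters outside $\{1,\dots,k\}$ fix both states.

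Exactly one word $r_k$ over $\{1,\dots,k\}$ is accepted by all the $\mathcal C_b$. It has length $2^k-1$, and after $j$ of its letters the states are the binary digits of $j$.

*Proof of Theorem 3.* Take $\Gamma=\{\sigma_0,\sigma_1,1,\dots,k\}$ and $F=\{0,1\}$. The letter $\sigma_1$ has weight one and all other letters have weight zero. The list of $f$ consists of copies of $\mathcal C_1,\dots,\mathcal C_k$ and a two-state automaton for $\sigma_f\{1,\dots,k\}^*$. Then $L_f=\{\sigma_fr_k\}$ and $\ell=2^k$. We have $|X|=4k+4$ and $D_0=3k+9$, which gives the stated sizes.

The first coordinate function fits on its own, so by Lemma 7(i) there is a model with at most $D-1$ members. Conversely, such a model of order $N$ yields by Lemma 7(ii) a single fitting function of the last $N$ coordinates. The two weight vectors differ only in the first coordinate. Hence $N\ge2^k$. ∎

## Appendix D. Proof of Theorem 4

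### D.1 Upper bounds

We show that non-minimality and non-identifiability are in NEXP. A system which is not fully switched is not identifiable, and this is tested by linear algebra. In all other cases, Theorem 2 provides a witness of order at most $N^*$. For non-minimality it is a model with fewer than $D$ members. For non-identifiability it is a model $\mathbf G\neq\mathbf S$ with at most $D$ members.

A witness solves one of the linear systems in Step 2 of Procedure 1, for some $r\le D$. Each of these systems has exponentially many unknowns, and its coefficients have exponential bit length. By Cramer's rule, a non-empty solution set is either one rational point of exponential bit length, or it contains more than $D!$ such points. So there is a rational witness of exponential size, which we guess.

It remains to verify that $\mathbf G$ is a model. Use the state $x_t=(s_{t-1},\dots,s_{t-N^*})$ of dimension $d'=(p+m)N^*$. The polynomials of degree at most $D$ in this state form a space of dimension at most $(d'+1)^D$, which is exponential.

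In the dual space, consider the span of the evaluations at reachable states. It is the smallest subspace which contains the evaluation at $0$ and is invariant under the maps induced by the updates with $q\in Q$ and $u\in\{0,\dots,D\}^m$. These inputs suffice by interpolation. So the span can be computed in exponential time.

As in Lemma 4, $\mathbf G$ is a model if and only if the following holds for each $q$: every product formed with one row of each $g-h_q$, $g\in\mathbf G$, is annihilated by this span. There are at most $Dp^D$ products to check.

### D.2 Hardness in part (a)

We use the NEXP-complete problem Succinct 3SAT [14; 15, Chapter 20]. Its input is a Boolean circuit which, given the binary index of a clause, returns the three literals of that clause. The question is whether the resulting formula is satisfiable.

Apply the standard reduction to not-all-equal satisfiability. Each clause $a\vee b\vee c$ is replaced by the triples $(a,b,\zeta)$ and $(\neg\zeta,c,\zeta_0)$, where $\zeta$ is a fresh variable and $\zeta_0$ is a new variable common to all clauses. The formula is satisfiable if and only if some assignment makes no triple constant.

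Number the variables within $1,\dots,2^k-1$, with $k$ polynomial in the size of the circuit. Represent a literal by $\pm e_i\in\mathbb R^{2^k-1}$. Consider the following data points $(x,f)$:

- the point $(0,0)$;
- the points $(\pm e_i,\pm1)$, for every $i$ and all four choices of signs;
- for each triple, the point $(x,1)$, where $x$ is the sum of its three literals.

Suppose that the graphs of two affine functions $A,A'$ cover these points. The second family gives $A+A'=0$, and the first then gives $A(0)=0$. So $A(x)=\sum_i\gamma_ix_i$ with $\gamma_i=\pm1$. The point of a triple is covered exactly when $|A(x)|=1$, that is, when the triple is not constant under the assignment $\gamma$. Conversely, any assignment with no constant triple gives such a pair $A,-A$. Hence two affine functions suffice if and only if the formula is satisfiable.

We now express these data as a fitting instance with $F=\{-1,0,1\}$. Every data point has the form $\big(\sum_{l=1}^3\epsilon_le_{i_l},\,f\big)$ with $\epsilon_l\in\{0,\pm1\}$. From the circuit we construct a 3-CNF formula $\Phi$ of polynomial size, with $M$ variables. Some of its variables encode the fields $\epsilon_l,i_l,f$, and the others encode a clause index and gate values. Its satisfying assignments describe exactly the data points.

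A word of $L_f$ has two parts. The first is a satisfying assignment of $\Phi$ which declares the value $f$, written with $M$ letters of weight zero. The second is the word $r_k$, whose $j$-th letter is decorated with three entries. The $l$-th entry is $\epsilon_l$ if $j=i_l$ and $0$ otherwise. The weight of a decorated letter is the sum of its entries. So $\omega(v)$ is the vector $\sum_l\epsilon_le_{i_l}$ preceded by $M$ zeros.

The language $L_f$ is defined by the following conditions.

1. The word consists of $M$ bits followed by decorated letters, and it declares $f$.
2. Each clause of $\Phi$ holds.
3. Each counter automaton $\mathcal C_b$ accepts, ignoring the first part and the decorations.
4. For each $l$, the $l$-th entry is always zero if $\epsilon_l=0$. Otherwise it is non-zero exactly once, and there it equals $\epsilon_l$.
5. For each $l$ and $b$, after a letter with non-zero $l$-th entry the state of $\mathcal C_b$ equals bit $b$ of $i_l$.

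These are polynomially many conditions. Each is checked by an automaton which counts up to $M$ and stores a bounded number of bits. So the fitting instance is constructed in polynomial time. By Lemma 7, the resulting first-order system fails to be mode-minimal if and only if two affine functions fit, that is, if and only if the formula is satisfiable.

### D.3 Hardness in part (b)

Take a CNF formula with non-empty clauses $1,\dots,k$. For clause $j$, let $f_j$ be the sum of the terms $y^1_{t-i}$ over its positive literals $i$ and the terms $u_{t-i-1}-y^1_{t-i}$ over its negative literals $i$. Consider the $k+2$ submodels
$$y_t=(u_{t-1},0),\qquad y_t=(0,0),\qquad y_t=(0,\,jf_j)\quad(j=1,\dots,k).$$
Declare variable $i$ true if the first submodel is active at time $t-i$. Then a true literal contributes $u_{t-i-1}$ to $f_j$, and a false literal contributes zero.

If the formula is unsatisfiable, some $f_j$ vanishes at every regressor, so the zero submodel can be dropped. If it is satisfiable, choose a switching word which realizes a satisfying assignment. The $k+2$ submodels then give pairwise distinct linear functions of the inputs. By Lemma 1, the system is mode-minimal.

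### D.4 Hardness in part (c)

It is PSPACE-complete to decide whether given deterministic automata $\mathcal A_1,\dots,\mathcal A_k$ over an alphabet $\Gamma$ accept a common word [13]. Add to $\mathcal A_i$ a state $\top_i$ without outgoing transitions. Add a letter $\#$ which sends the accepting states of $\mathcal A_i$ to $\top_i$ and is undefined elsewhere.

The input has dimension two. The output consists of a scalar $\eta$ and a vector $\xi(x)=(\xi^1(x),\xi^2(x))\in\mathbb R^2$ for every state $x$. The entries belonging to $\mathcal A_i$ form the $i$-th *block* of $\xi$. We number the following *working* submodels by $\kappa=1,2,\dots$, and each of them sets $\eta_t=\kappa u^1_{t-1}$.

- *Reset* puts $u_{t-1}$ on every initial state and zero elsewhere.
- A *letter* of $\Gamma\cup\{\#\}$ moves the vectors $\xi(x)$ along its transitions. Vectors which arrive at the same state are added, and those with no transition are discarded.
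- The *plain hold* is $\xi_t=\xi_{t-1}$.
- For each $i$ and each coordinate vector $e$ of block $i$, a *perturbed hold* is $\xi_t=\xi_{t-1}+\xi^2_{t-1}(\top_i)\,e$.

We add the zero submodel and, for $i=1,\dots,k$, the submodel $\xi_t=0$, $\eta_t=i\,\xi^1_{t-1}(\top_i)$.

Suppose that there is no common word. By induction on time, either some block of $\xi$ is zero, or $\xi$ is supported on the states reached by one word of $\Gamma^*$. In both cases some $\xi(\top_i)$ vanishes. So the zero submodel can be dropped, and the system is not identifiable.

Suppose now that $v$ is a common word. Let $\mathbf G$ be a model with at most $D$ members and order at most $N$, where $N\ge1$. Let $\mathcal W$ be the set of switching words consisting of two resets, then $v\#$, then any $N$ holds. Apply the input $(1,0)$ first, the input $(k+1,0)$ last, and zero in between. This gives the same regressor $\phi^0$ for all $w\in\mathcal W$.

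At $\phi^0$, the $D$ submodels give the distinct values $\eta=\kappa(k+1)$ and $\eta=0,1,\dots,k$. Hence $\mathbf G=\{g_q\}_{q\in Q}$, where $g_q$ is the only member with $g_q\phi^0=h_q\phi^0$. By Lemma 1, $\lambda=g_q-h_q$ vanishes on $R_w$ for every $w\in\mathcal W$.

Assume that $\lambda\ne0$, and let $\lambda^{(j)}$ be its first non-zero coefficient. Then $j\le N$. Changing the hold or the input at time $t-j$ leaves all older samples fixed. So $\lambda^{(j)}$ annihilates the resulting change of $s_{t-j}$. We obtain the following changes.

- Changing $u_{t-j}$ gives every input direction.
- With $u_0=(0,1)$ as the only non-zero input, exchanging the plain hold for a perturbed one gives every coordinate direction of $\xi$.
- With $u_{t-j-1}=(1,0)$ as the only non-zero input, the same exchange gives the direction of $\eta$.

Thus $\lambda^{(j)}=0$, a contradiction. So $\mathbf G=\mathbf S$, and the system is identifiable. ∎
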